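# A Random-Oracle Limit on Usable Action–Reward Information in Quantum Policy Gradient Pipelines

Claude

*Autonomous unpublished manuscript*

**Abstract.** REINFORCE lets one reward inform all $p$ parameters of a policy. It needs the score of the sampled action, which is not directly available when the action comes from measuring about $n$ qubits. The parameter-shift rule avoids the score but uses about $p$ times more episodes. We prove that this loss is unavoidable in two oracle models: an explicit circuit that calls a random Boolean function, and any circuit with quantum Fisher matrix bounded below by a constant, followed by a Haar-random unitary. The lower bounds hold for $p,1/\epsilon=2^{o(n)}$ and for every quantum agent that interacts classically with the environment and makes at most $2^{(1/2-\delta)n}$ oracle queries per episode, with $\delta>0$ fixed. On suitable one-step tasks, such an agent learns $O(1/p)$ nats per episode about a hidden task vector, while REINFORCE with exact scores learns $\Omega(1)$. To estimate the gradient to small error $\epsilon$, it needs $\Omega(p/\epsilon^2)$ episodes in maximum norm and $\Omega(p^2/\epsilon^2)$ in Euclidean norm. The parameter-shift rule is therefore optimal, up to a logarithm in the first case. With $o(p)$ episodes, no diagnostic run by such an agent can separate certain barren tasks from tasks with a constant gradient. The exponent $1/2$ is sharp. Finally, with coherent and invertible access to the environment, $O(\log p)$ episodes and polynomial time suffice at constant horizon and constant maximum-norm error.

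## I. Introduction

The main cost of reinforcement learning is often the number of episodes played in the environment. Policy gradient methods scale to large models because they use episodes economically. REINFORCE [2] multiplies the reward by the *score*, the gradient of the log-probability of the action taken, and so updates every parameter from the same episode.

A parameterized quantum circuit (PQC) can serve as a policy, with its measurement outcome as the action [3]. These Born policies are especially attractive when actions are long bit strings, since the circuit may then sample distributions beyond classical reach. However, a circuit does not report the probability of its outcome. The usual remedy is the parameter-shift rule [4], which plays separate episodes for each of the $p$ parameters.

Jeong, Ji and Jeong [1] proposed to monitor trainability through the mutual information between action and reward, which they call MI-TET. They bounded the gradient norm from above in terms of it and derived a prescreening test. They also asked for a converse and proposed an extension to quantum interaction. We study the operational form of the converse: *when the information is present and the gradient is large, how much of it can a quantum agent use?* The agent has access to its own circuit, and the action determines the score. Any obstruction must therefore be computational.

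We answer the question for circuits that contain a random Boolean oracle or end in a Haar-random unitary. Suppose that there are about $2^n$ actions, that $p=2^{o(n)}$, and that the agent makes at most $2^{(1/2-\delta)n}$ oracle queries per classical episode. We construct tasks on which it obtains only an $O(1/p)$ fraction of the information that REINFORCE obtains. The constant depends on $\delta$ and, in the Haar model, on the least eigenvalue of the quantum Fisher matrix. The agent may be adaptive, keep quantum memory, and play actions unrelated to its policy.

In these models, this gives optimal episode bounds for gradient estimation, up to a logarithm in maximum norm. It also shows that no prescreening test is asymptotically cheaper in $p$ than trying the parameters one by one. We then show that coherent, invertible access to the environment removes the obstruction, so the gap between classical and coherent episodes is $p$ against $\log p$.

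## II. Preliminary

### A. Policy Gradient Fundamentals

Our lower bounds hold already for one-shot games, that is, at horizon one. A state $s$ is uniform on a finite set $\mathcal S$. The agent plays $a\in\mathcal A$ and receives $R(s,a)\in[-1,1]$. For $\theta\in\mathbb R^p$ with $p\ge2$,
$$
\eta(\theta)=\mathbb E_s\sum_a\pi_\theta(a|s)R(s,a),\qquad \nabla\eta=\mathbb E\,[R\,\nabla\ln\pi_\theta].
$$
For rewards $\pm1$ no binning is needed, and MI-TET is $I(A;R\mid S)$. To *estimate the gradient* means to reach error at most $\epsilon\le1$ with probability at least $2/3$.

We use the Hellinger metric, given by $d_H^2(P,P')=\sum_w(\sqrt{P(w)}-\sqrt{P'(w)})^2$. Its square is jointly convex, and the total variation distance satisfies $d_H^2/2\le\mathrm{TV}\le d_H$.

### B. Quantum Policy Gradient Framework

**Definition 1 (Born policy).** A circuit prepares $|\psi_\theta(s)\rangle$ from fixed gates, which may depend on $s$, and one Pauli rotation $e^{-i\theta_jP_j/2}$ for each $j\le p$. Measuring some of its qubits gives the action, so $\pi_\theta(a|s)=\|\Pi_a\psi_\theta(s)\|^2$. The circuit can also be run controlled or in reverse.

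This is the raw-PQC policy of [3, 5]. The tangent vector $\tau_j=2\partial_j\psi_\theta=\psi_{\theta+\pi e_j}$ is a unit vector that the same circuit prepares. Let $\tau_j^\perp$ be its component orthogonal to $\psi_\theta$. The quantum Fisher matrix is $\mathcal F_{jk}=\operatorname{Re}\langle\tau_j^\perp|\tau_k^\perp\rangle$.

The following baselines use standard arguments, given in Appendix C.

**Proposition 1 (Baselines).** *The gradient of any Born policy in a one-shot game can be estimated with the following numbers of episodes.*

1. *By parameter shift: $O(p\log p/\epsilon^2)$ in maximum norm and $O(p^2/\epsilon^2)$ in Euclidean norm.*
2. *By REINFORCE with exact scores: $O(\log p/\epsilon^2)$ and $O(p/\epsilon^2)$, respectively.*
3. *Without given scores: as in (2), using $\mathrm{poly}(p,1/\epsilon)\sqrt{|\mathcal A|}$ circuit runs.*

Intractable action probabilities do not by themselves prevent the rates in (2). Consider a classical circuit driven by $p$ coins with biases $\sin^2(\theta_j/2)$. The agent can record the coins and use their scores, whose second moments are at most one. The obstruction proved below has no counterpart for such circuits.

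### C. Concepts of Trainability and Episode Cost

Barren plateaus [6] obstruct training through small gradients. Our concern is the cost of finding a gradient that is large.

The closest work is by Jerbi, Cornelissen, Ozols and Dunjko [5]. At constant horizon and in maximum norm, they estimate raw-PQC gradients from $\tilde O(p/\epsilon^2)$ classical episodes or $\tilde O(\sqrt p/\epsilon)$ coherent ones. They leave lower bounds for classical interaction open. Sequeira, Santos and Barbosa [7] point out that estimating the score from measurement frequencies is exponentially expensive for large action sets. That observation concerns one algorithm.

Existing lower bounds use different access models. Gilyén, Arunachalam and Wiebe [8] treat the objective as a black box in $\theta$. Coyle et al. [9] give a Cramér–Rao bound for unbiased estimators that query a noisy objective at shifted parameters. Neither covers agents that see and choose actions, as Proposition 1(2) shows. Abbas et al. [10] study copies of an unknown input state, and Paczolay et al. [11] study optimization when the score is supplied.

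Our method is related to work on how heavy an output of a random circuit a query algorithm can find [12–14]. Those problems have no reward feedback. We borrow the Gaussian coupling used for Forrelation [15], the hybrid argument [16], and the view of a random oracle as a quantum state [17]. The damped vector in Appendix A adapts an idea of Regev and Schiff [18]. Theorem 1 plays the role of the divergence decomposition in bandit lower bounds [19]. The idea that computation limits usable information appears in [20].

## III. Main Results

### A. Formulation of the Hard Games

Put $M=2^n$.

**Definition 2 (Two policy models).**

(a) *Fourier policy.* Let $\mathcal S=\{0,1\}^n$. The oracle is a uniformly random function $h_j(s,x)\in\{\pm1\}$, with $j\le p$ and $x\in\{0,1\}^n$. The gate $F_j(s)$ acts on a flag qubit and $n$ further qubits. If the flag is $1$, it applies $H^{\otimes n}$ and then $|x\rangle\mapsto h_j(s,x)|x\rangle$. With $Y$ acting on the flag, set
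$$
|\psi_\theta(s)\rangle=H^{\otimes(n+1)}\prod_{j=1}^p\Big[F_j(s)\,e^{-i\theta_jY/2}F_j(s)^\dagger\Big]|0^{n+1}\rangle .
$$
The action is the full outcome $(b,a)\in\{0,1\}\times\{0,1\}^n$. One run uses $2p$ queries and $O(pn)$ other gates. Set $\theta_0=0$ and $\mu=1$.

(b) *Scrambled policy.* Let $\mathcal S$ have one element. Take any $n$-qubit circuit as in Definition 1 and any point $\theta_0$ at which $\mathcal F\succeq\mu I$, with $\mu>0$. Append a Haar-random unitary $\mathsf U$ and measure all qubits. A query is a controlled use of $\mathsf U$ or $\mathsf U^\dagger$.

**Definition 3 (Bounded agent).** Fix $\delta\in(0,1/2)$. A bounded agent is a quantum algorithm that plays at most $N$ episodes and outputs a classical string $W$. In each episode it chooses a classical state and action and sees the reward. It makes at most $q=M^{1/2-\delta}$ quantum queries to the oracle before each episode and after the last. Its initial state is independent of the oracle and the rewards. Its memory and other computation are unrestricted.

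**Assumption 1.** The quantities $p,N,1/\epsilon,1/\mu$, and $1/\lambda$ below, are all $2^{o(n)}$, and $n$ is sufficiently large.

In both models we generate the oracle jointly with independent standard Gaussian vectors $g(z)\in\mathbb R^D$, one for each $z$ in a set $\mathcal Z$.

For the Fourier policy, $\mathcal Z$ is the set of pairs $(s,a)$ and $D=p$. Draw independent standard Gaussians $G_j(s,x)$. Given these, draw the signs $h_j(s,x)$ independently with means $\sin G_j(s,x)$. By symmetry, $h$ is exactly uniform. Put $g_j=\widehat{G_j}$, where
$$
\widehat\phi(s,a)=M^{-1/2}\sum_x(-1)^{a\cdot x}\phi(s,x).
$$

For the scrambled policy, $\mathcal Z=\mathcal A$ and $D=2p+2$. The vector $g(a)$ approximately describes row $a$ of $\mathsf U$ on the span of the state and its tangent vectors. Appendix B gives the exact coupling.

**Definition 4 (Game with task vector $u$).** For $u\in\mathbb R^p$ with $\|u\|_2\le1/3$, let
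$$
f_u(v)=\tfrac14\,\kappa(v)\operatorname{Im}\prod_{j=1}^p(1+iu_j\sin v_j),\qquad v\in\mathbb R^D. \tag{1}
$$
Here $\kappa=1$ for the Fourier policy and $\kappa(v)=\sin v_{p+1}$ for the scrambled policy. Note that $|f_u|\le e^{1/18}/4<1/2$. Given $g$, draw signs $\rho(z)$ with means $f_u(g(z))$, independently of each other and of the oracle. The reward is $(-1)^b\rho(s,a)$ in the first model and $\rho(a)$ in the second.

The reward table is drawn once, so each game is deterministic. Probabilities below include the draw of the oracle and the table.

**Lemma 1 (Gradients of the games).** *In both models:*

1. *There is a known real symmetric matrix $\Lambda\succeq(\sqrt\mu/22)I$ such that $\mathbb E\|\nabla\eta(\theta_0)-\Lambda u\|_2\le\mathrm{poly}(p)/\sqrt M$.*
2. *If $u=0$, then $\mathbb E[(\partial_j\eta(\theta))^2]\le2/M$ for every $j$ and $\theta$.*

*For the Fourier policy, $\Lambda$ is a scalar at least $1/(4e)$, and $\eta(\frac\pi2e_j)=\partial_j\eta(0)$. Its MI-TET at $\theta_0$ equals $\ln2$ in every game.*

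The proof is in Appendix B.

### B. Theorems on Usable Information and Trainability

Fix a bounded agent, and let $P_u$ be the law of its output in the game with task vector $u$. All our lower bounds follow from one inequality.

**Theorem 1 (Sensitivity Theorem).** *In either model, under Assumption 1, if $\lambda>0$ and $\|u\|_2^2+\lambda^2\le1/9$, then*
$$
\sum_{j:\,u_j=0}d_H^2\big(P_u,P_{u+\lambda e_j}\big)\le\frac{10\lambda^2N}{\delta}. \tag{2}
$$

The right-hand side has no factor $p$. Each number $g_j(z)$ affects a query only at order $M^{-1/2+o(1)}$. As a result, the amplitude for playing $z$ can depend jointly on only $O(1/\delta)$ of these numbers, on average. Once $z$ has been played, later queries cannot recover the others. The agent thus resembles a bandit player who can test only a few of $p$ arms per episode. The complete proof is in Appendix A.

**Theorem 2 (Information Theorem).** *In either model, under Assumption 1, let $\mathbf u$ be uniform on $\{0,\lambda\}^p$ with $\lambda\le1/(3\sqrt p)$. Every bounded agent satisfies*
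$$
I(\mathbf u;W)\le\frac{10\lambda^2N}{\delta}\le\frac{2N}{\delta p}. \tag{3}
$$
*For $\lambda=1/(3\sqrt p)$, REINFORCE with exact scores reaches $I(\mathbf u;W)\ge p/110$ in $O(p/\mu)$ episodes.*

*Proof.* Gross's logarithmic Sobolev inequality [21] states that, for $F\ge0$ on the uniform cube,
$$
\mathbb E[F\ln F]-\mathbb EF\ln\mathbb EF\le\tfrac12\sum_j\mathbb E\Big(\sqrt{F(\mathbf u)}-\sqrt{F(\mathbf u^{(j)})}\Big)^2,
$$
where $\mathbf u^{(j)}$ has coordinate $j$ flipped. Apply it to $F(u)=P_u(w)$ and sum over $w$. The left side becomes $I(\mathbf u;W)$. Each edge of the cube is counted twice on the right, which therefore becomes the average of the left side of (2). This proves (3).

Next, suppose $\lambda=400\epsilon/\sqrt{\mu p}$ and $\hat\nabla$ is a Euclidean gradient estimate with error $\epsilon$. By Lemma 1, $\|\Lambda^{-1}\hat\nabla-\mathbf u\|_2\le44\epsilon/\sqrt\mu$ with probability at least $0.6$. Let $W$ be $\Lambda^{-1}\hat\nabla$ rounded to $\{0,\lambda\}^p$. On this event at most $(44/200)^2p$ coordinates are wrong. The expected fraction of wrong coordinates is therefore below $0.43$. Independence of the coordinates and Fano's inequality give
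$$
I(\mathbf u;W)\ge p\,\big(\ln2-h_2(0.43)\big)\ge p/110, \tag{4}
$$
where $h_2$ is the binary entropy. The last claim follows from Proposition 1(2) with $\epsilon=\sqrt\mu/1200$. ∎

**Theorem 3 (Trainability Theorem).** *In either model, under Assumption 1, let $\epsilon\le\sqrt\mu/1200$. For each of the two norms there is a distribution of task vectors on which every bounded agent that estimates $\nabla\eta(\theta_0)$ needs*
$$
N\ge c\,\frac{\delta\mu\,p}{\epsilon^2}\quad\text{(maximum norm)},\qquad
N\ge c\,\frac{\delta\mu\,p^2}{\epsilon^2}\quad\text{(Euclidean norm)},
$$
*where $c>0$ is an absolute constant.*

*Proof.* The Euclidean bound follows by comparing (3) and (4) at $\lambda=400\epsilon/\sqrt{\mu p}$.

For the maximum norm, let $J$ be uniform on $\{1,\dots,p\}$. Equation (2) at $u=0$ and the Cauchy–Schwarz inequality give
$$
\mathrm{TV}\big(P_0,\mathbb E_JP_{\lambda e_J}\big)\le\sqrt{\frac{10\lambda^2N}{\delta p}}. \tag{5}
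$$
Take $\lambda=88\epsilon/\sqrt\mu$, and let $u$ be $0$ or $\lambda e_J$ with equal probability. By Lemma 1, with probability $1-o(1)$ the gradient has maximum norm $o(\epsilon)$ in the first case and at least $3\epsilon$ in the second. Testing whether $\|\hat\nabla\|_\infty\ge3\epsilon/2$ identifies the case with probability $2/3-o(1)$. Hence the left side of (5) is at least $1/4$. ∎

For constant $\delta$ and $\mu$, Theorem 3 matches parameter shift up to a constant in Euclidean norm and up to $\log p$ in maximum norm. The query exponent is also optimal. By Proposition 1(3), $M^{1/2+o(1)}$ queries restore the REINFORCE rates.

### C. Initialization-time Prescreening

A trainability diagnostic is useful when it costs less than the gradient it describes. The next result limits every diagnostic that a bounded agent can compute.

**Theorem 4 (Prescreening Theorem).** *In either model, under Assumption 1, compare the barren case $u=0$ with the trainable case $u=e_J/3$, where $J$ is uniform.*

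1. *In the barren case, every partial derivative at every $\theta$ has mean square at most $2/M$. In the trainable case, $\|\nabla\eta(\theta_0)\|_\infty\ge\sqrt\mu/67$ with probability $1-o(1)$.*
2. *The output laws of any bounded agent in the two cases are within total variation distance $\sqrt{2N/(\delta p)}$.*
3. *For the Fourier policy in the trainable case, $O(\log p)$ episodes with exact scores find $\theta$ with $\eta(\theta)\ge1/33$, with probability $2/3-o(1)$. In contrast, a bounded agent given a fresh uniform state after $N$ episodes earns expected reward at most $3\sqrt{(N+1)/(\delta p)}$, however it chooses its action.*

*Proof.* Part 1 follows from Lemma 1, and part 2 from (5).

For part 3, estimate the gradient to maximum-norm error $1/100$. By Lemma 1, its largest coordinate identifies $J$, and $\eta(\frac\pi2e_J)\ge1/(12e)-o(1)>1/33$.

For the bounded agent, count the final action as episode $N+1$ and output its reward. The fresh state repeats an earlier one with probability at most $N/M$. Otherwise, in the barren case, the reward is a fair sign. By part 2, the expected reward in the trainable case is at most $N/M+2\sqrt{2(N+1)/(\delta p)}$. ∎

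For the Fourier policy, MI-TET at initialization takes its largest possible value, $\ln2$, in both cases. So it gives no general lower bound on the gradient. Part 2 shows that no other statistic of $o(p)$ episodes, computed by a bounded agent, can repair this.

### D. Coherent Episodes

We now use the access model of [5]. The environment supplies unitaries that sample states in superposition and write rewards into a register. Their inverses and controlled versions are available. At horizon $T$, one *coherent episode* means $T$ such calls.

**Theorem 5 (Coherent Trainability Theorem).** *Consider any Born policy in a Markov decision process with horizon $T$ and total payoff in $[-1,1]$. Its gradient can be estimated from $O(T^2\log p/\epsilon^2)$ coherent episodes in maximum norm and $O(T^2p/\epsilon^2)$ in Euclidean norm. The running time is polynomial in $p$, $T$, $1/\epsilon$, the register sizes and the size of the policy circuit.*

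The proof is in Appendix C. Abbas et al. [10] already reduce gradients to shadow tomography with a number of copies polylogarithmic in $p$. They allow unknown input states and use exponential classical computation. Here the agent can prepare its own tangent vectors, which permits an efficient measurement in the spirit of classical shadows [22].

For one-shot games in our two models, with constant $\delta,\mu$ and the hypotheses of Theorem 3, the episode costs are as follows.

| Episodes | Computation | Maximum norm | Euclidean norm |
|---|---|---|---|
| Classical | Unlimited | $O(\log p/\epsilon^2)$ | $O(p/\epsilon^2)$ |
| Classical | Bounded | $\tilde\Theta(p/\epsilon^2)$ | $\Theta(p^2/\epsilon^2)$ |
| Coherent | Polynomial | $O(\log p/\epsilon^2)$ | $O(p/\epsilon^2)$ |

## IV. Conclusion and Future Works

### A. Summary and Value of Findings

In two oracle models, a bounded agent can be forced to waste all but an $O(1/p)$ fraction of the information that its rewards carry about the task. The linear overhead of parameter shift is then a property of the problem. It applies to gradient estimation and to prescreening, and for the Fourier policy it applies to learning itself.

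The overhead disappears if the agent spends about $\sqrt{|\mathcal A|}$ circuit runs computing scores, or if it interacts coherently. At constant maximum-norm accuracy, the quadratic advantage of coherent interaction found in [5] thus becomes a proved exponential separation in these models.

### B. Limitations and Future Directions

The lower bounds are relative to oracles. If $\mathsf{PP}\subseteq\mathsf{BQP}$, the scores of explicit circuits could be computed efficiently, so an oracle-free version would imply a complexity separation. It is open whether a standard cryptographic assumption suffices. Our reward tables are correlated with the oracle, and we do not claim that they are efficiently computable.

The bounds also need large action sets, as Proposition 1(3) shows. They do not restrict the two-action softmax experiments of [1], or structured circuits whose scores are tractable. The logarithmic gap in maximum norm and the optimal dependence on the horizon remain open.

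## Appendix A: Proof of the Sensitivity Theorem

We call each vector $g(z)$ a *block*. The only property of the oracles that we need is the following, proved in Appendix B.

**Lemma 2 (Smooth form of the queries).** *In both models, each query can be replaced by a unitary $O(g)$, changing the output law by at most $M^{-\delta+o(1)}$ in total variation. This unitary may use an extra register in a fixed initial state, and auxiliary randomness independent of $(g,\rho)$. It extends to an entire function of $g$. There is $\beta=M^{-1/2+o(1)}$ such that, for real $g$ and for $\zeta$ supported on one block,*
$$
\|O(g+\zeta)-O(g)\|\le\beta\|\zeta\|_\infty\ \ (\zeta\text{ real}),\qquad
\|O(g+\zeta)\|\le e^{\beta\|\zeta\|_\infty}\ \ (\zeta\text{ complex}). \tag{A1}
$$

**Step 1: Erasing the played blocks.** We may assume that the agent plays exactly $N$ distinct points $z_1,\dots,z_N$ and sees $y_t=\rho(z_t)$. Indeed, a repeated point can be answered from memory and replaced by a dummy point. Given $g$, the answer at a new point $z$ is $y=\pm1$ with probability
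$$
\ell_y=\tfrac12\big(1+yf_u(g(z))\big).
$$

Let $\omega=(z_1,y_1,\dots,z_t,y_t)$ be a history, of length $|\omega|=t$. After purification, the agent responds to $\omega$ with a unitary containing at most $q$ queries, followed by a projective measurement. The outcome is the next point, or the output $w$ if $t=N$.

In the *erased experiment*, the queries after history $\omega$ use $g$ with the blocks $g(z_1),\dots,g(z_t)$ set to zero. For fixed $g$, this changes at most $Nq$ queries, each by at most $\beta N\|g\|_\infty$ in operator norm. Also $\mathbb E\|g\|_\infty=O(\sqrt n)$. Together with Lemma 2, the output law $\tilde P_u$ of the erased experiment satisfies
$$
\mathrm{TV}(P_u,\tilde P_u)\le\xi=M^{-\delta+o(1)}. \tag{A2}
$$
In Steps 2 and 3 we fix the auxiliary randomness.

Regard the agent's state as a function of $g$, and hence as a vector in $L^2(\gamma)\otimes\mathcal H$. Here $\gamma$ is the Gaussian law of $g$, and $L^2(\gamma)$ has one tensor factor per block. Let $C_{\omega,z}$ be the agent's unitary followed by the projector for outcome $z$. Then $\sum_zC_{\omega,z}^\dagger C_{\omega,z}=I$. Because of the erasure, **$C_{\omega,z}$ commutes with every operator on the blocks listed in $\omega$.** The same holds for the final operators $C_{\omega,w}$.

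Starting from the constant initial vector $\Psi_\emptyset$, define
$$
\Psi_{\omega,z}=C_{\omega,z}\Psi_\omega,\qquad \Psi_{\omega,z,y}=\sqrt{\ell_y}\,\Psi_{\omega,z},\qquad\Psi_{\omega,w}=C_{\omega,w}\Psi_\omega .
$$
Then $\tilde P_u(w)=\sum_{|\omega|=N}\|\Psi_{\omega,w}\|^2$. Let $\mathbb E_{z,j}$ average over the variable $g_j(z)$. The operators $Q_{z,j}=I-\mathbb E_{z,j}$ are commuting orthogonal projectors. Put
$$
m_j=\sum_{|\omega|<N}\sum_z\|Q_{z,j}\Psi_{\omega,z}\|^2 .
$$

**Step 2: Bounding $\sum_jm_j$.** Fix $t<N$ and a point $z$, and let $\Upsilon_z=\bigoplus_{|\omega|=t}\Psi_{\omega,z}$. Only histories that avoid $z$ contribute. So $g(z)$ enters $\Upsilon_z$ only through at most $Nq$ queries, and all other operations are contractions on the direct sum.

Set $r=1/(\beta Nq)$. By (A1), $\|\Upsilon_z(g+\zeta)\|\le e$ for every complex $\zeta$ in block $z$ with $\|\zeta\|_\infty\le r$. Apply Parseval's identity to the Taylor series on the torus $|\zeta_1|=\dots=|\zeta_p|=r$, and keep only the multilinear terms. For every real $g$, this gives
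$$
\sum_{\mathcal J\subseteq\{1,\dots,p\}}r^{2|\mathcal J|}\,\|\partial_{\mathcal J}\Upsilon_z(g)\|^2\le e^2, \tag{A3}
$$
where $\partial_{\mathcal J}=\prod_{j\in\mathcal J}\partial/\partial g_j(z)$.

Expand $\Upsilon_z$ in normalized Hermite polynomials of block $z$, with vector coefficients $v_\alpha$. In $L^2(\gamma)\otimes\mathcal H$,
$$
\Big\|\prod_{j\in\mathcal J}Q_{z,j}\Upsilon_z\Big\|^2=\sum_{\alpha:\ \alpha_j\ge1\ \forall j\in\mathcal J}\|v_\alpha\|^2\le\sum_\alpha\Big(\prod_{j\in\mathcal J}\alpha_j\Big)\|v_\alpha\|^2=\|\partial_{\mathcal J}\Upsilon_z\|^2 .
$$
Let $L_z=\sum_{j\le p}Q_{z,j}$, so that $(1+r^2)^{L_z}=\prod_j(1+r^2Q_{z,j})$. Integrating (A3) now yields
$$
\langle\Upsilon_z,(1+r^2)^{L_z}\Upsilon_z\rangle\le e^2 .
$$
Sum over $z$. Since $\sum_z\|\Upsilon_z\|^2=1$, Jensen's inequality gives
$$
\sum_z\langle\Upsilon_z,L_z\Upsilon_z\rangle\le K:=\frac{2+\ln|\mathcal Z|}{\ln(1+r^2)} .
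$$
We have $|\mathcal Z|\le M^2$ and $r=M^{\delta-o(1)}$. Summing over $t$,
$$
\sum_jm_j\le KN,\qquad K\le(1+o(1))/\delta. \tag{A4}
$$

**Step 3: Bounding the sensitivity by $m_j$.** Suppose $u_j=0$, and put $u'=u+\lambda e_j$. We show that
$$
d_H^2(\tilde P_u,\tilde P_{u'})\le\tfrac92\lambda^2m_j. \tag{A5}
$$

Consider one block $z$. Write $Q=Q_{z,j}$, and let $\sigma$ be multiplication by $\sin g_j(z)$. By (1), $f_{u'}=f_u+\sigma\varphi$, where $|\varphi|\le\lambda/2$ and neither $f_u$ nor $\varphi$ depends on $g_j(z)$. The answer probabilities under $u'$ are therefore
$$
\ell'_y=\ell_y(1+c_y\sigma),\qquad c_y=\frac{y\varphi}{1+yf_u},\qquad|c_y|\le\lambda,\qquad\sum_y\ell_yc_y=0 .
$$
Both $\ell_y$ and $c_y$ commute with $Q$ and $\sigma$.

The sine has Gaussian mean zero, so $(I-Q)\sigma(I-Q)=0$. Hence $B=(I-Q/2)\sigma Q$ satisfies $B+B^\dagger=\sigma$, $B=BQ$ and $\|B\|\le1$. Define
$$
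A_y=I+c_yB-\lambda^2Q .
$$
Since $\lambda\le1/3$,
$$
A_y^\dagger A_y\preceq I+c_y\sigma+\big[(\lambda+\lambda^2)^2-2\lambda^2\big]Q\preceq I+c_y\sigma. \tag{A6}
$$

Define vectors $\Phi$ by the same recursion as $\Psi$, with $\sqrt{\ell_y}A_y$ in place of $\sqrt{\ell_y}$. Along a complete history, each such factor commutes with all later operators $C$, and different factors act on different blocks. We may thus move them all to the end and take the tensor product of the inequalities $0\preceq\ell_yA_y^\dagger A_y\preceq\ell'_y$ from (A6). This gives
$$
\sum_{|\omega|=N}\|\Phi_{\omega,w}\|^2\le\tilde P_{u'}(w). \tag{A7}
$$

The operators $C$ preserve squared distances and inner products when summed over outcomes. Consider an answer step, with $\Psi=\Psi_{\omega,z}$ and $\Phi=\Phi_{\omega,z}$. Because $\sum_y\ell_yc_y=0$, the terms linear in $c_y$ cancel. Therefore
$$
\sum_y\langle\sqrt{\ell_y}\Psi,\sqrt{\ell_y}A_y\Phi\rangle=\langle\Psi,\Phi\rangle-\lambda^2\langle Q\Psi,Q\Phi\rangle \tag{A8}
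$$
and
$$
\begin{aligned}
\sum_y\|\sqrt{\ell_y}(A_y\Phi-\Psi)\|^2&\le\|\Phi-\Psi-\lambda^2Q\Phi\|^2+\lambda^2\|Q\Phi\|^2\\
&\le\|\Phi-\Psi\|^2-\lambda^2(1-\lambda^2)\|Q\Phi\|^2+2\lambda^2\|Q\Phi\|\|Q\Psi\| .
\end{aligned}\tag{A9}
$$

Define $m'_j$ like $m_j$, with $\Phi$ in place of $\Psi$. Sum (A9) over all branches and episodes. The total squared distance starts at zero and ends nonnegative, so
$$
(1-\lambda^2)m'_j\le2\sqrt{m_jm'_j},\qquad\text{and hence}\qquad\sqrt{m'_j}\le\tfrac94\sqrt{m_j}.
$$
By (A7), the Cauchy–Schwarz inequality and the sum of (A8),
$$
\sum_w\sqrt{\tilde P_u(w)\tilde P_{u'}(w)}\ \ge\ \operatorname{Re}\sum_{\omega,w}\langle\Psi_{\omega,w},\Phi_{\omega,w}\rangle\ \ge\ 1-\lambda^2\sqrt{m_jm'_j}\ \ge\ 1-\tfrac94\lambda^2m_j .
$$
This proves (A5).

**Step 4: Conclusion.** All the $m_j$ are computed in the same game $u$. By (A4) and (A5),
$$
\sum_{j:\,u_j=0}d_H^2(\tilde P_u,\tilde P_{u+\lambda e_j})\le\tfrac92\lambda^2KN.
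$$
By convexity, this survives averaging over the auxiliary randomness. By (A2) and the triangle inequality, $d_H^2(P_u,P_{u'})\le2d_H^2(\tilde P_u,\tilde P_{u'})+16\xi$. The left side of (2) is thus at most $9\lambda^2KN+16p\xi$. Under Assumption 1, this is at most $10\lambda^2N/\delta$. ∎

## Appendix B: Proofs for the Two Policy Models

### 1. Fourier policy

*Proof of Lemma 2.* Write $\iota=(j,s,x)$. Given $G$, store the sign $h_\iota$ as the $Z$-value of a qubit in the state $e^{iG_\iota Y/2}|+\rangle$. This value has mean $\sin G_\iota$. A query at $\iota$ applies $Z$ to that qubit, which reproduces the original experiment exactly.

Now conjugate by the preparing rotations. Every storage qubit then starts in $|+\rangle$, and the query becomes
$$
O(g)=\sum_\iota|\iota\rangle\langle\iota|\otimes Z_\iota e^{iG_\iota Y_\iota},
$$
with an additional identity block for controlled queries. Shifting one block of $g$ by $\zeta$ changes each $G_\iota$ by at most $\|\zeta\|_\infty/\sqrt M$. So (A1) holds with $\beta=M^{-1/2}$. ∎

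*Proof of Lemma 1.* At $\theta=\vartheta e_j$, the amplitude of $(b,a)$ is
$$
(2M)^{-1/2}\Big[\cos\tfrac\vartheta2+(-1)^b\sin\tfrac\vartheta2\ \widehat{h_j}(s,a)\Big].
$$
Thus $\eta(\vartheta e_j)=\sin\vartheta\,\langle\widehat{h_j},\rho\rangle/|\mathcal Z|$, where the inner product is the sum over $z$. In particular, $\eta(\frac\pi2e_j)=\partial_j\eta(0)$. At $\theta=0$ the action is uniform. Given $s$, the reward is then a fair sign determined by the action, so MI-TET equals $\ln2$.

Averaging $f_u(g(z))$ over the coordinates other than $j$ leaves $\frac14u_j\sin g_j(z)$. Standard jointly Gaussian variables $\chi,\chi'$ with correlation $\varrho$ satisfy $\mathbb E[\sin\chi\sin\chi']=e^{-1}\sinh\varrho$. Apply this to $G_j(s,x)$ and $g_j(s,a)$, whose correlation is $(-1)^{a\cdot x}M^{-1/2}$. We obtain
$$
\mathbb E\,\partial_j\eta(0)=\Lambda u_j,\qquad\Lambda=\frac{\sqrt M\sinh(M^{-1/2})}{4e}\ge\frac1{4e}.
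$$

To bound the variance, write
$$
\langle\widehat{h_j},\rho\rangle=\langle h_j-\sin G_j,\widehat\rho\,\rangle+\langle\widehat{\sin G_j},\rho-f_u\rangle+\langle\widehat{\sin G_j},f_u\rangle .
$$
Given $G$, the first two terms are centered and uncorrelated. Each has variance at most $|\mathcal Z|$, because the transform is orthogonal. The third is a function of $G$. Its gradient has norm at most $\sqrt{|\mathcal Z|}$, since $|f_u|\le1/2$ and $\|\nabla f_u\|_2\le1/6$. The Gaussian Poincaré inequality bounds its variance by $|\mathcal Z|$. Hence $\operatorname{Var}\partial_j\eta(0)\le3/|\mathcal Z|$, which proves part 1.

If $u=0$, the signs $\rho$ are fair and independent of each other and of $h$. Also $\sum_{b,a}|\partial_j\pi_\theta(b,a|s)|\le1$ by (C1) below. Therefore $\mathbb E[(\partial_j\eta(\theta))^2]\le1/|\mathcal S|=1/M$. ∎

### 2. Scrambled policy

*The coupling.* In this subsection $\psi$ and $\tau_j$ denote the vectors before $\mathsf U$ is applied, at $\theta_0$ unless stated otherwise. Write $\tau_j^\perp=\sum_k(\mathcal F^{1/2})_{jk}\nu_k$. The vectors $\nu_k$ are orthogonal to $\psi$ and are orthonormal for the real inner product $\operatorname{Re}\langle\cdot|\cdot\rangle$.

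Let $d=p+1$, and fix an isometry $V_0:\mathbb C^d\to\mathbb C^M$ whose range contains $\psi,\nu_1,\dots,\nu_p$. Put
$$
b_k=V_0^\dagger\nu_k\ \ (k\le p),\qquad b_{p+1}=V_0^\dagger\psi,\qquad b_{p+2}=-ib_{p+1},
$$
and extend these to a real orthonormal basis $b_1,\dots,b_{2d}$ of $\mathbb C^d$.

Let $\Gamma$ be the $M\times d$ matrix whose row $a$ is $(2M)^{-1/2}\sum_kg_k(a)b_k^\dagger$. Its entries are independent complex Gaussians of variance $1/M$. So $V=\Gamma(\Gamma^\dagger\Gamma)^{-1/2}$ is a Haar-random isometry. In Frobenius norm,
$$
\mathbb E\|\Gamma^\dagger\Gamma-I\|_F^2=\mathbb E\|V_0^\dagger\Gamma\|_F^2=d^2/M,\qquad\mathbb E\|\Gamma\|_F^2=d. \tag{B1}
$$
Also $\|\Gamma-V\|\le\|\Gamma^\dagger\Gamma-I\|$.

Let $\Xi=\Gamma V_0^\dagger-V_0\Gamma^\dagger$, which is anti-Hermitian, and let $V_1=e^{\pi\Xi/2}V_0$. The curve $E(t)=V_0\cos t+\Gamma\sin t$ satisfies
$$
E'-\Xi E=\cos t\ V_0\Gamma^\dagger V_0+\sin t\,\big[V_0(\Gamma^\dagger\Gamma-I)-\Gamma V_0^\dagger\Gamma\big].
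$$
Integrate the derivative of $e^{-t\Xi}E(t)$ over $[0,\pi/2]$ and use (B1). This shows that $\Delta=\|V_1-V\|$ has mean $O(d^{3/2}/\sqrt M)$.

There is a unitary $\Sigma$ with $\Sigma V_1=V$ and $\|\Sigma-I\|\le4\Delta$. This is immediate if $\Delta\ge1/2$. Otherwise set
$$
\Sigma_0=VV_1^\dagger+(I-VV^\dagger)(I-V_1V_1^\dagger).
$$
Then $\|\Sigma_0-I\|\le2\Delta$, $\Sigma_0V_1=V$ and $\Sigma_0^\dagger V=V_1$. Its unitary polar factor has the required properties.

Finally, let $\mathsf U_0$ be an independent Haar-random element of the group that fixes the range of $V_0$ pointwise. Define
$$
\mathsf U=\Sigma\,e^{\pi\Xi/2}\,\mathsf U_0 .
$$
Then $\mathsf UV_0=V$, and given $g$ the unitary $\mathsf U$ is uniform among those with this property. Hence $\mathsf U$ is exactly Haar distributed.

*Proof of Lemma 2.* Replace $\mathsf U$ by $e^{\pi\Xi/2}\mathsf U_0$ in all queries. This changes the output law by at most $4(N+1)q\,\mathbb E\Delta\le M^{-\delta+o(1)}$. The query becomes
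$$
O(g)=I\oplus e^{\pi\Xi/2}\mathsf U_0\oplus\mathsf U_0^\dagger e^{-\pi\Xi/2}.
$$
The matrix $\Xi$ is real-linear in $g$, and we extend it complex-linearly. A real shift $\zeta$ of one block changes it by at most $2\sqrt{d/M}\,\|\zeta\|_\infty$. For anti-Hermitian $X$ and any $X'$ we have $\|e^{X+X'}\|\le e^{\|X'\|}$. If $X'$ is also anti-Hermitian, then $\|e^{X+X'}-e^X\|\le\|X'\|$. Absorbing $\operatorname{Re}\zeta$ into $g$ in the complex case gives (A1) with $\beta=\pi\sqrt{d/M}$. ∎

*Proof of Lemma 1.* Regard $\rho$ as a diagonal matrix. Then $\partial_j\eta=\operatorname{Re}\langle\psi|\mathsf U^\dagger\rho\,\mathsf U|\tau_j\rangle$. Since $\langle\psi|\tau_j\rangle$ is imaginary, we may replace $\tau_j$ by $\tau_j^\perp$. Thus $\nabla\eta=\mathcal F^{1/2}x$, where
$$
x_k=\operatorname{Re}\big(b_{p+1}^\dagger V^\dagger\rho\,Vb_k\big).
$$
By (B1), replacing $V$ by $\Gamma$ changes $x_k$ by $O(d^{3/2}/\sqrt M)$ in mean. The resulting quantity is
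$$
\frac1{2M}\sum_a\rho(a)\big[g_{p+1}(a)g_k(a)+g_{p+2}(a)\tilde g_k(a)\big],
$$
where $\tilde g_k(a)=\sqrt{2M}\operatorname{Im}(\Gamma b_k)_a$.

The variable $g_{p+2}(a)$ is independent of $(\rho(a),\tilde g_k(a))$, so the second term has mean zero. A standard Gaussian satisfies $\mathbb E[\chi\sin\chi]=e^{-1/2}$, so the whole expression has mean $u_k/(8e)$. Its summands are independent, and its variance is at most $1/M$. Since $\|\mathcal F\|\le p$, part 1 follows with $\Lambda=\mathcal F^{1/2}/(8e)$.

If $u=0$, the signs $\rho$ are fair and independent of each other and of $\mathsf U$. At any $\theta$,
$$
\mathbb E[(\partial_j\eta)^2]\le\sum_a\mathbb E\big[|(\mathsf U\psi)_a|^2|(\mathsf U\tau_j)_a|^2\big]\le2/M .
$$
Here we used Cauchy–Schwarz and the fourth moment $2/(M(M+1))$ of a coordinate of a Haar-random unit vector. ∎

## Appendix C: Proofs of the Upper Bounds

We use two standard facts about independent samples of a random vector in $\mathbb R^p$ whose coordinates have second moments at most $v$. The sample mean reaches Euclidean error $\epsilon$ with $O(vp/\epsilon^2)$ samples. The coordinatewise median of means reaches maximum-norm error $\epsilon$ with $O(v\log p/\epsilon^2)$ samples. Both hold with any fixed probability below one.

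### 1. Proof of Proposition 1

Write $\pi_j^\pm=\pi_{\theta\pm\frac\pi2e_j}$. Then
$$
\partial_j\pi_\theta=\tfrac12(\pi_j^+-\pi_j^-)=\operatorname{Re}\langle\psi_\theta|\Pi_a|\tau_j\rangle,\qquad|\partial_j\pi_\theta|\le\sqrt{\pi_\theta}\,\|\Pi_a\tau_j\|. \tag{C1}
$$
The first identity gives an unbiased gradient sample with bounded coordinates from $2p$ episodes. This proves (1). The inequality shows that $R\,\partial_j\ln\pi_\theta$ is unbiased, with second moment at most $\sum_a\|\Pi_a\tau_j\|^2=1$. This proves (2).

For (3), let $L$ be a large multiple of $Np$, with $N$ as in (2). Except with probability $(2p+1)/L$, a sampled action satisfies $\pi_\theta\ge1/(L|\mathcal A|)$ and $\pi_j^\pm\le L\pi_\theta$ for all $j$.

Amplitude estimation [23] finds the square root of an outcome probability to additive error $\nu$, with failure probability $1/L$, using $O(\nu^{-1}\log L)$ circuit runs. Apply it to $\pi_\theta$ and to each $\pi_j^\pm$. If $\nu\sqrt{L|\mathcal A|}\le1/2$, this gives every score $(\pi_j^+-\pi_j^-)/(2\pi_\theta)$ to error $O(\nu L^{3/2}\sqrt{|\mathcal A|})$. Choose $\nu$ so that this error is at most $\epsilon/(2\sqrt p)$, and apply (2) with accuracy $\epsilon/2$. ∎

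### 2. Proof of Theorem 5

*A joint measurement.* Fix $s$. Use a flag qubit to adjoin a state $|\bot\rangle$ orthogonal to the policy's Hilbert space. We construct one measurement that estimates all the observables $|\tau_j\rangle\langle\bot|+|\bot\rangle\langle\tau_j|$.

Draw independent uniform indices $j_1,\dots,j_L$, and take $L$ ancilla qubits in $|0\rangle$. For $k=1,\dots,L$, exchange $|\tau_{j_k}\rangle|0\rangle_k$ with $|\bot\rangle|1\rangle_k$. Each exchange is a reflection about a state that the policy circuit can prepare.

Let $\mathcal K_k=(I-|\tau_{j_k}\rangle\langle\tau_{j_k}|)\mathcal K_{k-1}$, with $\mathcal K_0=I$. This is the randomized Kaczmarz iteration [24]. The exchanges implement an isometry $\mathcal V$ that sends $|\bot\rangle$ to $|\bot\rangle|0^L\rangle$. On a vector $\chi$ of the policy's space it acts by
$$
\mathcal V\chi=\mathcal K_L\chi\otimes|0^L\rangle+|\bot\rangle\otimes\sum_k\langle\tau_{j_k}|\mathcal K_{k-1}\chi\rangle\,|1_k\rangle,
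$$
where $|1_k\rangle$ has a single $1$, in position $k$.

Restrict $\mathcal K_k$ to the span of the tangent vectors, which has dimension at most $p$. For a fresh uniform index $J$, the operator $\mathcal K_{k+1}$ has the same law as $\mathcal K_k(I-|\tau_J\rangle\langle\tau_J|)$. Hence
$$
\mathbb E\|\mathcal K_k\|_F^2-\mathbb E\|\mathcal K_{k+1}\|_F^2=\frac1p\sum_j\mathbb E\|\mathcal K_k\tau_j\|^2 .
$$
Sum over $k<L$. Since $\|\mathcal K_k\tau_j\|$ is nonincreasing in $k$, we get $\mathbb E\|\mathcal K_L\tau_j\|^2\le p^2/L$.

Put $\alpha_{jk}=\langle\bot,1_k|\mathcal V|\tau_j\rangle$, so that $\sum_k|\alpha_{jk}|^2\le1$. Separate Hadamard tests, which use no episodes, give unbiased estimates $\hat\alpha_{jk}$ of variance at most $1/L$. Thus $\mathbb E\sum_k|\hat\alpha_{jk}|^2\le2$.

Measure each ancilla with the four effects $\frac14(|0\rangle+\zeta|1\rangle)(\langle0|+\bar\zeta\langle1|)$, where $\zeta\in\{\pm1,\pm i\}$. From the outcomes $\zeta_k$, output
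$$
\hat x_j=2\operatorname{Re}\sum_k\hat\alpha_{jk}\bar\zeta_k .
$$
The mean of $\bar\zeta_k$ is the expectation of $|1\rangle\langle0|_k$. Moreover,
$$
\mathcal V^\dagger\Big(\sum_k\alpha_{jk}|1\rangle\langle0|_k\Big)\mathcal V=(I-\mathcal K_L^\dagger\mathcal K_L)|\tau_j\rangle\langle\bot| .
$$
So on every input state, $\hat x_j$ estimates the desired observable with bias at most $p/\sqrt L$.

The ancillas are supported on Hamming weight at most one. The outcome density relative to the uniform law is therefore a mixture of functions $|c_0+\sum_kc_k\bar\zeta_k|^2$ with $\sum_{k\ge0}|c_k|^2=1$. For uniform outcomes and any coefficients, expanding the fourth power gives
$$
\mathbb E\Big|c_0+\sum_kc_k\bar\zeta_k\Big|^4\le2\Big(\sum_{k\ge0}|c_k|^2\Big)^2 .
$$
By Cauchy–Schwarz, $\mathbb E\hat x_j^2\le8\,\mathbb E\sum_k|\hat\alpha_{jk}|^2\le16$.

*Application to episodes.* Let $|\Omega\rangle$ be the superposition of trajectories, with a fresh policy register at each step and one extra qubit in $|0\rangle$. Let $\mathsf R$ apply $fZ+\sqrt{1-f^2}X$ to this qubit, where $f$ is the payoff of the trajectory. Then $\mathsf R$ is a Hermitian unitary and $\eta=\langle\Omega|\mathsf R|\Omega\rangle$.

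For each step $t$, write
$$
|\Omega\rangle=\mathcal E_t\sum_s|\phi_{t,s}\rangle|s\rangle|\psi_\theta(s)\rangle ,
$$
where the unitary $\mathcal E_t$ runs the rest of the episode. With $\chi_t=\mathcal E_t^\dagger\mathsf R\,\Omega$, the product rule gives
$$
\partial_j\eta=\sum_t\operatorname{Re}\sum_s\langle\phi_{t,s},s,\tau_j(s)|\chi_t\rangle. \tag{C2}
$$

Choose $t$ uniformly. By controlling on the flag qubit, $O(1)$ coherent episodes prepare
$$
\tfrac1{\sqrt2}\Big(\sum_s|\phi_{t,s},s,\bot\rangle+|\chi_t\rangle\Big).
$$
Measure $s$, and apply the joint measurement for that $s$ to the policy register of step $t$. The mean of $\hat x_j$ is within $p/\sqrt L$ of term $t$ in (C2).

Take $L=\lceil4p^3T^2/\epsilon^2\rceil$. Then $T\hat x_j$ estimates $\partial_j\eta$ with bias at most $\epsilon/(2\sqrt p)$ and second moment at most $16T^2$. The two facts at the start of this appendix, applied with accuracy $\epsilon/2$, complete the proof. ∎
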